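\documentclass[onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,bm,hyperref}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{{\cal X}}
\newcommand{\TP}{{\cal T}_P}
\newcommand{\Mn}{{\cal M}_n}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Classical versus quantum universality in channel resolvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsuura, Hayashi, and Hsieh showed that constant-composition codebooks of rate $R$ with an expanding Schreier graph resolve every classical-quantum (c-q) channel whose mutual information is below $R$. We ask what remains true if the codebooks are only known to resolve every \emph{classical} channel below $R$. For a fixed input type and a memoryless c-q channel of any finite output dimension, we determine the rate above which classical universality forces resolvability, up to constants that depend only on the type. This rate has the order of the sandwiched $\chi^2$-information of the channel, which can far exceed its mutual information. For a uniform binary input, it lies between $I_2/2$ and $I_2$, where $I_2$ is the mean sandwiched R\'enyi divergence of order two from the average output.

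The upper bound follows from a comparison inequality. For every codebook, the quantum resolvability error is at most a constant times the square root of the error on one fixed classical channel, with a constant independent of the blocklength and the output dimension. The lower bound follows from classically universal codebooks whose quantum output is asymptotically orthogonal to the target. Together they show that, as $R\to0$, classical universality at rate $R$ covers all c-q channels up to mutual information $\Theta(R^2\log(1/R))$, and no further.
\end{abstract}
\maketitle

\section{Introduction}
Channel resolvability~\cite{Wyner1975,Han1993} asks for a small codebook whose uniform mixture, sent through a channel, imitates a prescribed output. It is the usual source of secrecy in private channel coding~\cite{Devetak2005,Cai2004,Hayashi2006}. An eavesdropper's channel is rarely known, so one wants a single codebook that works for every channel whose mutual information is below a given rate.

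For classical channels, Hayashi and Matsumoto~\cite{Hayashi2016} obtained universal secrecy by decomposing the channel into conditional types. Matsuura, Hayashi, and Hsieh~\cite{MHH} pointed out that this argument breaks down for classical-quantum (c-q) channels. They replaced it with a spectral condition on a Schreier graph attached to the codebook. Codebooks of rate $R$ that meet this condition resolve every c-q channel with mutual information below $R$, whatever its output dimension. Later work gave another deterministic construction of c-q resolvability codes~\cite{Takahashi2026} and further universal protocols~\cite{Watanabe2026a}, and found that universality lowers the error exponent of c-q channel coding~\cite{Watanabe2026b}.

These works leave open whether the obstacle noted in Ref.~\cite{MHH} concerns only the classical proof. Suppose that a sequence of codebooks resolves every classical channel with mutual information below $R$. Does it resolve every c-q channel below $R$? If not, which c-q channels does it resolve?

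In this paper we show that the answer to the first question is no, and we answer the second up to constant factors. Fix an input type $P$ on $q$ letters, with smallest probability $P_{\min}>0$. For a c-q channel $W$ with finite-dimensional output, let $R^*(W)$ be the rate above which every classically universal sequence resolves $W$. For a classical channel this is the mutual information $I(W)$. We prove that in general
\begin{equation}
 P_{\min}\,\chi^2(W)\le R^*(W)\le 2(\log q)\,\chi^2(W),
\end{equation}
where $\chi^2(W)$ is the sandwiched $\chi^2$-information. For a uniform binary input we obtain
\begin{equation}
 \tfrac12 I_2(W)\le R^*(W)\le I_2(W),
\end{equation}
where $I_2(W)$ is the mean sandwiched R\'enyi divergence of order two from the average output. For a channel with two nearly parallel pure outputs, $\chi^2(W)$ is almost as large as $\sqrt{I(W)}$. We deduce that, as $R\to0$, the c-q channels covered by classical universality at rate $R$ extend to mutual information $\Theta(R^2\log(1/R))$.

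The main technical result is the upper bound, which assumes no structure in the codebook. Its closest predecessor concerns binary linear codes. Samorodnitsky's inequality~\cite{Samorodnitsky2019} bounds the collision probability of a noisy linear code by its leakage on an erasure channel; see Refs.~\cite{Hazla2021,Pathegama2023} for applications to decoding and smoothing. For linear codes and the uniform target, it leads to the same threshold $I_2$. That deduction uses the equality of the Shannon and collision entropies on each projection of a linear code. For a general universal codebook the collision quantity can be exponentially large, since a negligible fraction of its entries may repeat one word.

There is a parallel with randomness extraction. One-bit extractors remain secure against quantum side information with a square-root loss~\cite{Koenig2008}. The corresponding bound for longer outputs grows exponentially with the output length~\cite{Berta2017}, and some extractors fail outright~\cite{Gavinsky2008}. Those results allow arbitrary side information. For memoryless side information we obtain a square-root loss with no dependence on the length. Complete channel orders~\cite{Hirche2022,Hirche2026} also compare tensor powers, but they require a comparison in the presence of every quantum reference system. Our condition is one inequality between $q\times q$ matrices, and in return our conclusion is specific to the resolvability target.

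The proof adds complex noise to the input of the channel. Subharmonicity ensures that this noise cannot lower the mean logarithm of the modulus of a test function, which is the defining property of a Jensen measure~\cite{Gamelin1978}. A classical observer of the noisy input can therefore imitate any quantum test. For the lower bound we use a parity-type preprocessing. Parities are known to behave differently under quantum and classical side information~\cite{Hirche2018,Tikku2020}. We amplify this effect on long blocks and turn it into a constant-composition codebook that handles all classical channels at once.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:transfer} proves the comparison inequality and relates it to the Schreier graph. Section~\ref{sec:separation} constructs the counterexamples. Section~\ref{sec:rate} combines the two and draws consequences for private channel coding.

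\section{Notations and preliminaries}\label{sec:prelim}
All logarithms are natural. Real functions on finite sets are regarded as column vectors, $\bm 1$ is the constant function one, and $\delta_x$ is the point mass at $x$. Inequalities between symmetric matrices refer to the positive semidefinite order.

\subsection{Codebooks and universality}
Let $\X$ have $q\ge2$ elements, and let $P$ be a distribution on $\X$ with positive rational entries. The blocklength $n$ runs over the integers for which $P$ is a type. Let $\TP\subseteq\X^n$ be the type class and $u_P$ the uniform distribution on it. We use the standard bound
\begin{equation}
 P^n(\TP)\ge(n+1)^{-q}. \label{eq:type}
\end{equation}
A codebook $\Mn$ is a multiset of elements of $\TP$, and $p_{\Mn}$ is the distribution of a uniformly chosen entry.

A c-q channel $W$ maps each $x\in\X$ to a density operator on a finite-dimensional space. We write $W^{\otimes n}(m)\coloneqq\sum_{\bm x}m(\bm x)W^{\otimes n}(\bm x)$ for a real function $m$. We put $\sigma\coloneqq W(P)$ and restrict the output space to the support of $\sigma$. The mutual information is $I(W)\coloneqq\sum_xP(x)D(W(x)\|\sigma)$. A classical channel $V$ is a stochastic matrix $V(y|x)$ with a finite output alphabet, and we write $\nu\coloneqq V(P)$. As in Ref.~\cite{MHH}, the resolvability error is
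\begin{equation}
 \Delta(\Mn,W)\coloneqq\bigl\|W^{\otimes n}(p_{\Mn}-u_P)\bigr\|_1 .
\end{equation}

\begin{definition}[Classically $R$-universal codebooks]\label{def:universal}
A sequence $\{\Mn\}$ resolves $W$ if $\Delta(\Mn,W)\to0$. It is classically $R$-universal if it resolves every classical channel $V$ with $I(V)<R$. We define
\begin{equation}
 R^*(W)\coloneqq\inf\{R>0:\text{every classically $R$-universal sequence resolves }W\}.
\end{equation}
\end{definition}
The definition does not restrict the size of $\Mn$, but our lower bounds use codebooks of size $\lceil e^{nR}\rceil$. The noiseless channel has mutual information $H(P)$, so data processing gives $R^*(W)\le H(P)$.

\subsection{Kernels and entropic quantities}
A \emph{kernel} is a matrix of the form
\begin{equation}
 K(x,x')=1+\sum_{j=1}^{q-1}\eta_j\,\phi_j(x)\phi_j(x'),\qquad \eta_j\in[0,1],
\end{equation}
where $\bm1,\phi_1,\ldots,\phi_{q-1}$ is a real orthonormal basis of $L^2(P)$. It is \emph{regular} if every $\eta_j$ lies in $(0,1)$. We define
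\begin{gather}
 \chi^2(K)\coloneqq\sum_j\eta_j=\sum_xP(x)K(x,x)-1,\qquad I_2(K)\coloneqq\sum_xP(x)\log K(x,x),\\
 J(K)\coloneqq\begin{cases}I_2(K)&q=2,\\ \sum_j\artanh\eta_j&q\ge3.\end{cases}
\end{gather}
For a regular kernel and $g:\X^n\to\mathbb R$, put $\|g\|_K^2\coloneqq g^{\sf T}(K^{-1})^{\otimes n}g$. When $n=1$ and $g=\hat g_0\bm1+\sum_j\hat g_j\phi_j$, this reads
\begin{equation}
 \|g\|_K^2=\hat g_0^2+\sum_j\hat g_j^2/\eta_j. \label{eq:norm}
\end{equation}

The kernel of a c-q channel is
\begin{equation}
 K_W(x,x')\coloneqq\tr\bigl[W(x)\sigma^{-1/2}W(x')\sigma^{-1/2}\bigr].
\end{equation}
It is a kernel because it is a Gram matrix and $K_W(x,x')P(x')$ is a stochastic matrix, namely that of the pretty good measurement. We write $\chi^2(W)$, $I_2(W)$, and $J(W)$ for the quantities of $K_W$. With the sandwiched R\'enyi divergence $\widetilde D_\alpha(\rho\|\sigma)=\frac{\alpha}{\alpha-1}\log\|\sigma^{\frac{1-\alpha}{2\alpha}}\rho\sigma^{\frac{1-\alpha}{2\alpha}}\|_\alpha$, the quantity $I_2(W)$ is the case $\alpha=2$ of
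\begin{equation}
 I_\alpha(W)\coloneqq\sum_xP(x)\widetilde D_\alpha(W(x)\|\sigma).
\end{equation}
Unlike the Augustin information used in Ref.~\cite{MHH}, it involves no minimization over the second argument.

The next lemma rests on the multiplicativity of $K_W$, which also underlies the tensorization theorem of Ref.~\cite{Cao2019}.
\begin{lemma}\label{lem:observable}
Let $K$ be regular and $K_W\le K$. For a Hermitian operator $O$, the function $g(\bm x)=\tr[W^{\otimes n}(\bm x)O]$ satisfies $\|g\|_K^2\le\tr[\sigma^{\otimes n}O^2]$.
\end{lemma}
\begin{proof}
Put $\Sigma=\sigma^{\otimes n}$. For real $m$, the Cauchy--Schwarz inequality gives
\begin{equation}
 (m^{\sf T}g)^2\le\bigl\|\Sigma^{-\frac14}W^{\otimes n}(m)\Sigma^{-\frac14}\bigr\|_2^2\,\bigl\|\Sigma^{\frac14}O\Sigma^{\frac14}\bigr\|_2^2\le\bigl(m^{\sf T}K_W^{\otimes n}m\bigr)\tr[\Sigma O^2].
\end{equation}
Use $K_W^{\otimes n}\le K^{\otimes n}$ and take $m=(K^{-1})^{\otimes n}g$.
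\end{proof}

Finally, let $\sigma=\sum_{a=1}^d\sigma_a\ket a\!\bra a$ and $\Lambda_x\coloneqq W(x)-\sigma$, and define
\begin{equation}
 w_{ab}\coloneqq\sum_xP(x)\frac{|\!\bra a\Lambda_x\ket b\!|^2}{\sqrt{\sigma_a\sigma_b}},\qquad \omega_{ab}\coloneqq\frac12\log\frac{\sigma_a}{\sigma_b}. \label{eq:weights}
\end{equation}
Then $w_{ab}=w_{ba}$, $\omega_{ab}=-\omega_{ba}$, and $\sum_{a,b}w_{ab}=\chi^2(W)$.

\subsection{Tools from analysis and probability}
Let $dz$ denote the uniform probability measure on the unit circle. If $f_1,\ldots,f_l$ are holomorphic near the closed unit disc, then $\log\sum_i|f_i|^2$ is subharmonic. Hence, for $t\in(-1,1)$,
\begin{equation}
 \log\sum_i|f_i(t)|^2\le\int\frac{1-t^2}{|1-tz|^2}\log\sum_i|f_i(z)|^2\,dz. \label{eq:subharmonic}
\end{equation}
Equality holds if $l=1$ and $f_1$ has no zero in the closed disc.

Hoeffding's lemma states that a random variable with $|\xi|\le c$ satisfies $\log\E e^{-s\xi}\le-s\E\xi+s^2c^2/2$. McDiarmid's inequality~\cite{McDiarmid1989} concerns a function of $M$ independent variables, each of which can change it by at most $c$. Such a function exceeds its mean by more than $t$ with probability at most $e^{-2t^2/(Mc^2)}$.

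Let $\beta_l$ be the largest probability of a type class of length $l$ under $P^l$, with $\beta_0=1$. By Stirling's formula, there is a constant $c_P$ such that
\begin{equation}
 \beta_l\le c_P(l+1)^{-\frac{q-1}2},\qquad P^n(\TP)\ge c_P^{-1}n^{-\frac{q-1}2}. \label{eq:local}
\end{equation}

We also use the Hiai--Petz theorem~\cite{Hiai1991}. Let $D_{\rm M}$ be the supremum of the classical relative entropy over projective measurements. Then $l^{-1}D_{\rm M}(\rho^{\otimes l}\|\Sigma^{\otimes l})\to D(\rho\|\Sigma)$ as $l\to\infty$.

\section{Classical-quantum resolvability from classical resolvability}\label{sec:transfer}
This section shows that one classical channel controls all c-q channels whose kernels lie below a given kernel.

\begin{theorem}[Comparison inequality]\label{theo:transfer}
Let $K$ be a regular kernel and $R>J(K)$. There exist a classical channel $V$ with $I(V)<R$ and a constant $C$, both depending only on $P$, $K$, and $R$, with the following property. For every c-q channel $W$ with $K_W\le K$, every $n$, every distribution $\mu$ on $\X^n$, and each target $\pi\in\{u_P,P^n\}$,
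\begin{equation}
 \bigl\|W^{\otimes n}(\mu-\pi)\bigr\|_1\le C\,\bigl\|V^{\otimes n}(\mu-\pi)\bigr\|_1^{1/2}. \label{eq:transfer_trace}
\end{equation}
In addition,
\begin{equation}
 D\bigl(W^{\otimes n}(\mu)\big\|\sigma^{\otimes n}\bigr)\le D\bigl(V^{\otimes n}(\mu)\big\|\nu^n\bigr). \label{eq:transfer_entropy}
\end{equation}
\end{theorem}

We begin with the single-letter property that $V$ must have. For a vector-valued function $g=(g_1,\ldots,g_l)$ and a symmetric matrix $Q$, write $Q(g)\coloneqq\sum_ig_i^{\sf T}Qg_i$ and $|g(x)|^2\coloneqq\sum_ig_i(x)^2$.

\begin{definition}[$(K,s)$-dominating channel]\label{def:dominating}
Let $K$ be regular and $s\in(0,1]$. A classical channel $V$ is $(K,s)$-dominating if there are real positive definite $q\times q$ matrices $Q_y$ such that:
\begin{enumerate}
 \item $Q_y(\bm1)=1$ for every $y$.
 \item $\sum_y\nu(y)Q_y=K^{-1}$.
 \item For every $x$ and every vector-valued $g$ with $g(x)\ne0$,
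 \begin{equation}
  \sum_yV(y|x)\,Q_y(g)^{-s}\le|g(x)|^{-2s}. \label{eq:negative_moment}
 \end{equation}
\end{enumerate}
\end{definition}

The third condition says that $Q_y(g)$, which can be computed from the output, is rarely much smaller than $|g(x)|^2$. The use of a negative moment for this purpose is suggested by reverse hypercontractivity~\cite{Mossel2013}. We first prove a logarithmic version with a continuous output.

\begin{lemma}\label{lem:complex}
Let $K$ be regular and $X\sim P$. There are a random variable $Z$, jointly distributed with $X$, and real-linear maps $\ell_Z:\mathbb R^{\X}\to\mathbb C$ such that $I(X:Z)\le J(K)$, $\ell_Z(\bm1)=1$, and $\E|\ell_Z(g)|^2=\|g\|_K^2$ for real $g$. Moreover, for every $x$ and every vector-valued $g$,
\begin{equation}
 \E\Bigl[\log\sum_i|\ell_Z(g_i)|^2\,\Big|\,X=x\Bigr]\ge\log|g(x)|^2. \label{eq:jensen}
\end{equation}
\end{lemma}
\begin{proof}
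\noindent{\bf Case $q\ge3$:}
Let $\zeta_1,\ldots,\zeta_{q-1}$ be circularly symmetric complex Gaussian variables with $\E|\zeta_j|^2=1/\eta_j-1$, independent of each other and of $X$. Put $Z_j\coloneqq\phi_j(X)+\zeta_j$ and
\begin{equation}
 \ell_Z(g)\coloneqq\hat g_0+\sum_j\hat g_jZ_j=g(X)+\sum_j\hat g_j\zeta_j .
\end{equation}
Then $\ell_Z(\bm1)=1$, and $\E|\ell_Z(g)|^2=\|g\|_K^2$ by Eq.~\eqref{eq:norm}. The law of $\zeta$ is unchanged under $\zeta\mapsto z\zeta$ with $|z|=1$. Averaging over $z$ and using Eq.~\eqref{eq:subharmonic} with $t=0$ gives Eq.~\eqref{eq:jensen}.

The imaginary part of $Z$ is independent of $(X,\operatorname{Re}Z)$. The $j$-th real part has signal variance one and noise variance $(1-\eta_j)/(2\eta_j)$. The capacity formula for Gaussian channels therefore gives
\begin{equation}
 I(X:Z)\le\sum_j\frac12\log\Bigl(1+\frac{2\eta_j}{1-\eta_j}\Bigr)=\sum_j\artanh\eta_j .
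\end{equation}

\noindent{\bf Case $q=2$:}
Let $\X=\{0,1\}$. The matrix $K$ is positive definite and $K(0,1)=1-\eta_1>0$. Hence there is $t\in(0,1)$ with
\begin{equation}
 \frac{1-t^2}{1+t^2}=\frac{K(0,1)}{\sqrt{K(0,0)K(1,1)}}.
\end{equation}
Put $t_x\coloneqq(-1)^xt$ and $c_x\coloneqq\sqrt{(1-t^2)K(x,x)}$, and define
\begin{equation}
 f_x(z)\coloneqq\frac{c_x}{1-t_xz},\qquad f\coloneqq\sum_xP(x)f_x .
\end{equation}
These functions have positive real part on the closed disc, so they have no zero there. Cauchy's formula gives $\int h\overline{f_x}\,dz=c_xh(t_x)$ for holomorphic $h$. By the choice of $t$ and the identity $KP=\bm1$,
\begin{equation}
 \int f_{x'}\overline{f_x}\,dz=c_xf_{x'}(t_x)=K(x,x'),\qquad c_xf(t_x)=1. \label{eq:reproducing}
\end{equation}

Given $X=x$, let $Z$ be a point of the unit circle with the Poisson density
\begin{equation}
 \frac{|f_x(z)|^2}{K(x,x)}=\frac{1-t^2}{|1-t_xz|^2}.
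\end{equation}
The marginal density of $Z$ is $|f|^2$. To see this, note that for each integer $j\ge0$,
\begin{equation}
 \int z^j|f|^2dz=\sum_xP(x)c_xt_x^jf(t_x)=\sum_xP(x)t_x^j=\E Z^j,
\end{equation}
and a real density is determined by these Fourier coefficients.

For real $g$, put $b=K^{-1}g$ and define
\begin{equation}
 \ell_z(g)\coloneqq\frac{\sum_xb(x)f_x(z)}{f(z)}.
\end{equation}
Since $K^{-1}\bm1=P$, we have $\ell_z(\bm1)=1$. Equation~\eqref{eq:reproducing} gives $\E|\ell_Z(g)|^2=b^{\sf T}Kb=\|g\|_K^2$ and $\ell_{t_x}(g)=g(x)$. The function $z\mapsto\ell_z(g)$ is holomorphic near the closed disc, so Eq.~\eqref{eq:subharmonic} gives Eq.~\eqref{eq:jensen}. Finally, $f_x/f$ has no zero and equals $K(x,x)$ at $t_x$. The equality case of Eq.~\eqref{eq:subharmonic} yields
\begin{equation}
 I(X:Z)=\sum_xP(x)\,\E\Bigl[\log\frac{|f_x(Z)|^2}{K(x,x)|f(Z)|^2}\,\Big|\,X=x\Bigr]=\sum_xP(x)\log K(x,x),
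\end{equation}
which is $J(K)$.
\end{proof}

\begin{lemma}\label{lem:existence}
If $K$ is regular and $R>J(K)$, then for some $s\in(0,1]$ there is a $(K,s)$-dominating channel $V$ with $I(V)<R$.
\end{lemma}
\begin{proof}
Define $K'$ with the same $\phi_j$ and with $1/\eta_j'=1/\eta_j-\epsilon$. Choose $\epsilon>0$ so small that $K'$ is regular and $J(K')<R$. By Eq.~\eqref{eq:norm},
\begin{equation}
 \|g\|_K^2=\|g\|_{K'}^2+\epsilon\Var_P(g). \label{eq:slack}
\end{equation}
Take $Z$ and $\ell_Z$ from Lemma~\ref{lem:complex} applied to $K'$.

\noindent{\bf Step 1:}
We replace $Z$ by a finite variable that is slightly more informative, as in channel upgrading~\cite{Tal2013}. Given $Z$, let $X_1=X,X_2,\ldots,X_N$ be independent samples from the posterior $P_{X|Z}$, and let $Y$ be their type. By exchangeability, $\Pr[X=x\,|\,Y,Z]=Y(x)$. Thus $X-Y-Z$ is a Markov chain and $I(X:Y)=\E D(Y\|P)$. By the law of large numbers and bounded convergence, this tends to $I(X:Z)$ as $N\to\infty$. Fix $N$ with $I(X:Y)<R$, and let $V$ be the channel from $X$ to $Y$, with outputs of probability zero removed.

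Define quadratic forms on real functions by
\begin{equation}
 Q_y^0(g)\coloneqq\E\bigl[|\ell_Z(g)|^2\,\big|\,Y=y\bigr],\qquad Q_y(g)\coloneqq Q_y^0(g)+\epsilon\Var_P(g).
\end{equation}
We have $Q_y(\bm1)=1$. The variance vanishes only on constants, so $Q_y$ is positive definite. Equation~\eqref{eq:slack} gives the second condition of Def.~\ref{def:dominating}. Jensen's inequality, the Markov property, and Eq.~\eqref{eq:jensen} give, for vector-valued $g$,
\begin{equation}
 \sum_yV(y|x)\log Q_y^0(g)\ge\log|g(x)|^2. \label{eq:finite_jensen}
\end{equation}

\noindent{\bf Step 2:}
We prove Eq.~\eqref{eq:negative_moment}. By homogeneity, assume $\E_P|g|^2=1$, and put $v\coloneqq\E_P|g-\E_Pg|^2\in[0,1]$. There are finitely many outputs, so there is $c_0$ with $c_0^{-1}\operatorname{diag}(P)\le Q_y\le c_0\operatorname{diag}(P)$ for all $y$. In particular $c_0^{-1}\le Q_y(g)\le c_0$.

The constant function $\E_Pg$ satisfies $Q_y(\E_Pg)=1-v$. The triangle inequality for the norm $\sqrt{Q_y}$ then gives
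\begin{equation}
 \bigl|\sqrt{Q_y(g)}-1\bigr|\le\sqrt{c_0v}+1-\sqrt{1-v}\le(\sqrt{c_0}+1)\sqrt v .
\end{equation}
Hence $|\log Q_y(g)|\le c_1\sqrt v$, where $c_1$ depends only on $c_0$. We also have
\begin{equation}
 \log Q_y(g)\ge\log Q_y^0(g)+\frac{\epsilon v}{Q_y(g)}\ge\log Q_y^0(g)+\frac{\epsilon v}{c_0}.
\end{equation}
Hoeffding's lemma and Eq.~\eqref{eq:finite_jensen} now give
\begin{equation}
 \log\sum_yV(y|x)Q_y(g)^{-s}\le-s\log|g(x)|^2-\frac{s\epsilon v}{c_0}+\frac{s^2c_1^2v}{2}.
\end{equation}
The choice $s=\min\{1,2\epsilon/(c_0c_1^2)\}$ proves Eq.~\eqref{eq:negative_moment}. It does not depend on the number of components of $g$.
\end{proof}

For the rest of this section, fix a $(K,s)$-dominating channel $V$ and put $Q_{\bm y}\coloneqq Q_{y_1}\otimes\cdots\otimes Q_{y_n}$. We write $\E_\mu$ for the expectation over $\bm y\sim V^{\otimes n}(\mu)$, and $\E_{\bm x}$ when $\mu=\delta_{\bm x}$.

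\begin{lemma}\label{lem:tensor}
For every vector-valued $g$ on $\X^n$ with $g(\bm x)\ne0$,
\begin{equation}
 \E_{\bm x}\,Q_{\bm y}(g)^{-s}\le|g(\bm x)|^{-2s}. \label{eq:tensor}
\end{equation}
Furthermore, there is $\kappa\ge1$, independent of $n$, such that every real $g$ satisfies
\begin{equation}
 \E_{P^n}Q_{\bm y}(g)=\|g\|_K^2,\qquad \E_{u_P}Q_{\bm y}(g)\le\kappa\|g\|_K^2. \label{eq:kappa}
\end{equation}
\end{lemma}
\begin{proof}
\noindent{\bf Step 1:}
We prove Eq.~\eqref{eq:tensor} by induction on $n$. Fix $y_2,\ldots,y_n$ and put $Q'=Q_{y_2}\otimes\cdots\otimes Q_{y_n}$. For $a\in\X$, let $h(a)$ be the concatenation of the vectors $(Q')^{1/2}g_i(a,\cdot)$. Then $Q_{\bm y}(g)=Q_{y_1}(h)$ and $|h(x_1)|^2=Q'(g(x_1,\cdot))>0$. By Eq.~\eqref{eq:negative_moment}, the average of $Q_{\bm y}(g)^{-s}$ over $y_1$ is at most $Q'(g(x_1,\cdot))^{-s}$. Now apply the induction hypothesis to $g(x_1,\cdot)$.

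\noindent{\bf Step 2:}
We prove Eq.~\eqref{eq:kappa}. The equality follows from the second condition of Def.~\ref{def:dominating}. For the inequality, put $\overline Q_x\coloneqq\sum_yV(y|x)Q_y$. These matrices are positive definite. Hence, for some $\gamma\in(0,1)$,
\begin{equation}
 \overline Q_x=\gamma K^{-1}+N_x,\qquad N_x\ge0,\qquad\sum_xP(x)N_x=(1-\gamma)K^{-1}.
\end{equation}
Expand $\bigotimes_i\overline Q_{x_i}$ according to the set $S$ of positions that contribute $\gamma K^{-1}$. Once the letters outside $S$ are fixed, the condition $\bm x\in\TP$ prescribes the type of the letters in $S$. That event has probability at most $\beta_{|S|}$. All terms are positive semidefinite, so
\begin{equation}
 \sum_{\bm x\in\TP}P^n(\bm x)\bigotimes_i\overline Q_{x_i}\le\sum_S\gamma^{|S|}(1-\gamma)^{n-|S|}\beta_{|S|}\,(K^{-1})^{\otimes n}.
\end{equation}
By Eq.~\eqref{eq:local} and the Chernoff bound, the scalar on the right is at most $c_P(\gamma n/2)^{-(q-1)/2}+e^{-\gamma n/8}$. Dividing by $P^n(\TP)$ and using Eq.~\eqref{eq:local} again gives a bound independent of $n$.
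\end{proof}

The next lemma replaces a function of the input by a bounded function of the classical output.

\begin{lemma}\label{lem:test}
Let $g$ be real with $\|g\|_K\le1$, let $L>0$, and let $\pi\in\{u_P,P^n\}$. Every distribution $\mu$ satisfies
\begin{equation}
 \sum_{\bm x}\mu(\bm x)\min\{g(\bm x),L\}-\pi^{\sf T}g\le\frac{2L}s\bigl\|V^{\otimes n}(\mu-\pi)\bigr\|_1+\frac\kappa L. \label{eq:test}
\end{equation}
\end{lemma}
\begin{proof}
Put $A(\bm y)\coloneqq\bm1^{\sf T}Q_{\bm y}g$ and $B(\bm y)\coloneqq Q_{\bm y}(g)$. Since $Q_{\bm y}(\bm1)=1$, we have $A^2\le B$. Apply Eq.~\eqref{eq:tensor} to $\bm1+tg$ for real $t$ near zero. The two sides agree at $t=0$, so their derivatives agree there. This gives
\begin{equation}
 \E_{\bm x}A=g(\bm x). \label{eq:unbiased}
\end{equation}
Set $\tau\coloneqq1/(4L)$ and define
\begin{equation}
 G\coloneqq1+2\tau A+8\tau^2B,\qquad F\coloneqq\frac{1-G^{-s}}{2s\tau}.
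\end{equation}
From $A^2\le B$ we get $G\ge7/8$.

\noindent{\bf Step 1:}
We show that $\E_{\bm x}F\ge\min\{g(\bm x),L\}$. The variable $G$ is the value of $Q_{\bm y}$ on the vector-valued function $(\bm1+\tau g,\sqrt7\tau g)$. With $t=\tau g(\bm x)$, Eq.~\eqref{eq:tensor} gives $\E_{\bm x}G^{-s}\le(1+2t+8t^2)^{-s}$. If $t\le1/4$, then
\begin{equation}
 (1+2t+8t^2)(1-2t)=1+4t^2(1-4t)\ge1.
\end{equation}
In this case $\E_{\bm x}G^{-s}\le(1-2t)^s\le1-2st$, that is, $\E_{\bm x}F\ge g(\bm x)$. If $t>1/4$, then $1+2t+8t^2\ge2$. In this case $\E_{\bm x}G^{-s}\le2^{-s}\le1-s/2$, that is, $\E_{\bm x}F\ge L$.

\noindent{\bf Step 2:}
We bound $\E_\mu F$ from above. The values of $F$ lie in an interval of length $16L/(7s)\le4L/s$, so
\begin{equation}
 \E_\mu F\le\E_\pi F+\frac{2L}s\bigl\|V^{\otimes n}(\mu-\pi)\bigr\|_1 .
\end{equation}
Convexity gives $1-G^{-s}\le s(G-1)$, and hence $F\le A+B/L$. By Eqs.~\eqref{eq:unbiased} and \eqref{eq:kappa}, $\E_\pi F\le\pi^{\sf T}g+\kappa/L$. Together with Step~1, this proves Eq.~\eqref{eq:test}.
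\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:transfer}]
Take $V$ and $s$ from Lemma~\ref{lem:existence}.

\noindent{\bf Step 1:}
We prove Eq.~\eqref{eq:transfer_trace}. Let $O$ be Hermitian with $\|O\|_\infty\le1$, and put $g(\bm x)=\tr[W^{\otimes n}(\bm x)O]$. Then $|g|\le1$, and $\|g\|_K\le1$ by Lemma~\ref{lem:observable}. For $L\ge1$ the truncation in Eq.~\eqref{eq:test} has no effect. Write $\varepsilon=\|V^{\otimes n}(\mu-\pi)\|_1\le2$. Maximizing over $O$ gives
\begin{equation}
 \bigl\|W^{\otimes n}(\mu-\pi)\bigr\|_1\le2L\varepsilon/s+\kappa/L .
\end{equation}
Take $L=\sqrt{2/\varepsilon}$, or let $L\to\infty$ if $\varepsilon=0$. This proves the claim with $C=2\sqrt2/s+\kappa/\sqrt2$.

\noindent{\bf Step 2:}
We prove Eq.~\eqref{eq:transfer_entropy}. Let $O$ be positive definite and define $g$ as before. Jensen's inequality and Eq.~\eqref{eq:tensor} give
\begin{equation}
 \tr[W^{\otimes n}(\bm x)\log O^2]\le\log g(\bm x)^2\le-\frac1s\log\E_{\bm x}Q_{\bm y}(g)^{-s}\le\E_{\bm x}\log Q_{\bm y}(g).
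\end{equation}
Average over $\mu$ and apply the variational formula for the classical relative entropy. With Eq.~\eqref{eq:kappa} and Lemma~\ref{lem:observable}, we obtain
\begin{align}
 \tr[W^{\otimes n}(\mu)\log O^2]&\le D(V^{\otimes n}(\mu)\|\nu^n)+\log\E_{P^n}Q_{\bm y}(g)\\
 &\le D(V^{\otimes n}(\mu)\|\nu^n)+\log\tr[\sigma^{\otimes n}O^2].
\end{align}
Given a projective measurement $\{E_i\}$, let $O^2$ tend to $\sum_iE_i\,\tr[W^{\otimes n}(\mu)E_i]/\tr[\sigma^{\otimes n}E_i]$. This yields
\begin{equation}
 D_{\rm M}(W^{\otimes n}(\mu)\|\sigma^{\otimes n})\le D(V^{\otimes n}(\mu)\|\nu^n).
\end{equation}
Apply this inequality to $\mu^{\otimes l}$, divide by $l$, and use the Hiai--Petz theorem.
\end{proof}

Lemma~\ref{lem:test} also recovers part of the spectral condition of Ref.~\cite{MHH}. The passage from a bound on test functions to a reweighting is a finite form of Maurey--Nikishin factorization, which Shamov~\cite{Shamov2016} used for random shifts of Gaussian measures.

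\begin{corollary}\label{cor:spectral}
Let $\{\Mn\}$ be classically $R$-universal, and let $K$ be regular with $J(K)<R$. There are functions $m_n$ with $0\le m_n\le p_{\Mn}$ pointwise such that $\|p_{\Mn}-m_n\|_1\to0$ and $(m_n-u_P)^{\sf T}K^{\otimes n}(m_n-u_P)\to0$.
\end{corollary}
\begin{proof}
Put $\mu=p_{\Mn}$. We have $(v^{\sf T}K^{\otimes n}v)^{1/2}=\max_{\|g\|_K\le1}v^{\sf T}g$. By the minimax theorem,
\begin{equation}
 \min_{0\le m\le\mu}\Bigl[\bigl((m-u_P)^{\sf T}K^{\otimes n}(m-u_P)\bigr)^{1/2}+L\,\bm1^{\sf T}(\mu-m)\Bigr]
\end{equation}
equals the maximum over $\|g\|_K\le1$ of the left-hand side of Eq.~\eqref{eq:test} with $\pi=u_P$. Take $V$ from Lemma~\ref{lem:existence}, and choose $L=L_n\to\infty$ with $L_n\Delta(\Mn,V)\to0$.
\end{proof}

\begin{remark}
Suppose that $\Mn$ arises from a Schreier graph with base point $\bm x_P$, as in Ref.~\cite{MHH}. Let $T$ be its transition matrix and $P_{\bm1}$ the projection onto the constants. The restriction $\mathsf K$ of $K^{\otimes n}$ to $\TP$ commutes with permutations and has diagonal entries $e^{nI_2(K)}$. Therefore
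\begin{equation}
 (p_{\Mn}-u_P)^{\sf T}K^{\otimes n}(p_{\Mn}-u_P)=e^{nI_2(K)}\bigl\|(T-P_{\bm1})\xi_K\bigr\|_2^2
\end{equation}
for the unit vector $\xi_K=e^{-nI_2(K)/2}\mathsf K^{1/2}\delta_{\bm x_P}$. The expander condition $\|T-P_{\bm1}\|\le e^{-nR/2}$ makes this tend to zero whenever $I_2(K)<R$. For a binary input, Corollary~\ref{cor:spectral} reaches the same conclusion for the same regular kernels, after a vanishing weight is removed. The interpolation argument of Ref.~\cite{MHH}, which lowers $I_2$ to $I$, needs the bound on other vectors too. The next section shows that classical universality cannot replace that part.
\end{remark}

\section{Classically universal codebooks that fail for a classical-quantum channel}\label{sec:separation}
We now show that a c-q channel can escape classical universality whenever its $\chi^2$-information exceeds those of the classical channels concerned.

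\begin{theorem}[Separation]\label{theo:separation}
Let $W$ be a c-q channel and let $R>0$ satisfy
\begin{equation}
 \chi_R^2\coloneqq\sup\{\chi^2(V):V\text{ classical},\ I(V)<R\}<\chi^2(W). \label{eq:gap}
\end{equation}
This holds in particular if $R<P_{\min}\chi^2(W)$. Then there are codebooks with $|\Mn|=\lceil e^{nR}\rceil$ such that $\Delta(\Mn,V)$ decays exponentially for every classical $V$ with $I(V)<R$, while $\Delta(\Mn,W)\to2$.
\end{theorem}

We first build a block preprocessing whose input is more visible through $W$ than through any of these classical channels. Let ${\cal E}$ be the pinching with respect to the eigenspaces of $\sigma^{\otimes k}$.

\begin{lemma}\label{lem:block}
Under Eq.~\eqref{eq:gap}, there are an integer $k$, a finite random variable $U$, and distributions $p_u$ on $\X^k$ with $\E p_U=P^k$ such that
\begin{equation}
 \sup_{V:\,I(V)<R}\E D\bigl(V^{\otimes k}(p_U)\big\|\nu^k\bigr)<\E D\bigl(\rho_U\big\|\sigma^{\otimes k}\bigr), \label{eq:block}
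\end{equation}
where the supremum is over classical channels and $\rho_u\coloneqq{\cal E}(W^{\otimes k}(p_u))$.
\end{lemma}
\begin{proof}
Let $k$ be even and $\theta\coloneqq P_{\min}^k$. Let $U$ consist of a uniform sign and an independent string $\bm v\sim P^k$. Define
\begin{equation}
 p_{\pm,\bm v}\coloneqq P^k\pm\theta\bigotimes_{i=1}^k(\delta_{v_i}-P).
\end{equation}
The second term sums to zero and has entries of modulus at most $\theta$. Thus these are distributions, and their mean is $P^k$. The classical relative entropy is at most the $\chi^2$-divergence, so the left-hand side of Eq.~\eqref{eq:block} is at most $\theta^2(\chi_R^2)^k$.

On the quantum side, $\rho_{\pm,\bm v}=\sigma^{\otimes k}\pm\theta{\cal E}(\Lambda_{\bm v})$ with $\Lambda_{\bm v}=\bigotimes_i\Lambda_{v_i}$. The two terms commute. We apply the scalar inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ in a common eigenbasis and obtain
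\begin{equation}
 \E D(\rho_U\|\sigma^{\otimes k})\ge\frac{\theta^2}2\,\E\,\tr\bigl[{\cal E}(\Lambda_{\bm v})^2(\sigma^{\otimes k})^{-1}\bigr]=\frac{\theta^2}2\sum_{\bm a,\bm b:\ \sum_i\omega_{a_ib_i}=0}\ \prod_{i=1}^kw_{a_ib_i}.
\end{equation}
Here we used Eq.~\eqref{eq:weights} and the fact that ${\cal E}$ keeps exactly the entries with $\prod_i\sigma_{a_i}=\prod_i\sigma_{b_i}$.

The last sum equals $\chi^2(W)^k\Pr[S_k=0]$, where $S_k$ is a random walk that takes the step $\omega_{ab}$ with probability $w_{ab}/\chi^2(W)$. The walk is symmetric, and $S_{k/2}$ takes at most $(k+1)^{d^2}$ values. Hence
\begin{equation}
 \Pr[S_k=0]=\sum_t\Pr[S_{k/2}=t]^2\ge(k+1)^{-d^2}.
\end{equation}
Since $\chi^2(W)>\chi_R^2$, Eq.~\eqref{eq:block} holds for large even $k$.
\end{proof}

We also need soft covering for all classical channels simultaneously. The bound on the mean below is standard~\cite{Hayashi2006}, and so is the use of doubly exponential concentration in a union bound~\cite{Cuff2016}.

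\begin{lemma}\label{lem:sampling}
Fix $a>0$. Let $m$ be a random nonnegative function on $\X^n$ with total mass at most one, and let $\hat m$ be the average of $M\ge e^{an}$ independent copies. If $n$ is large in terms of $a$ and $q$, the following holds with probability at least $3/4$. For every classical $V$ with at most $n$ outputs and every $\gamma>0$,
\begin{equation}
 \bigl\|V^{\otimes n}(\hat m-\E m)\bigr\|_1\le2\,\E\!\!\sum_{\bm y:\,h(\bm y)>\gamma\nu^n(\bm y)}\!\!h(\bm y)+\sqrt{\frac\gamma M}+5e^{-an/3}, \label{eq:sampling}
\end{equation}
where $h\coloneqq V^{\otimes n}(m)$.
\end{lemma}
\begin{proof}
Denote the left-hand side by $f(V)$. Let $h_1$ be the restriction of $h$ to the set $\{h\le\gamma\nu^n\}$. By the triangle inequality, $h-h_1$ contributes at most the first term of Eq.~\eqref{eq:sampling} to $\E f(V)$. The part $h_1$ contributes at most
\begin{equation}
 \sum_{\bm y}\sqrt{\frac{\E h_1(\bm y)^2}M}\le\sqrt{\frac\gamma M}\sum_{\bm y}\sqrt{\nu^n(\bm y)\,\E h(\bm y)}\le\sqrt{\frac\gamma M}.
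\end{equation}

It remains to show that $f(V)\le\E f(V)+5t$ for all $V$, where $t=e^{-an/3}$. One copy changes $f(V)$ by at most $2/M$. McDiarmid's inequality therefore gives $\Pr[f(V)>\E f(V)+t]\le\exp(-e^{an/3}/2)$. The channels with outputs in $\{1,\ldots,n\}$ have a net of size $e^{O(n^2)}$ and accuracy $t/n$ in the distance $\max_x\|V(\cdot|x)-V'(\cdot|x)\|_1$. Moving to the nearest point of the net changes $f$, and hence $\E f$, by at most $2t$. A union bound over the net completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:separation}]
\noindent{\bf Step 0:}
We check the sufficient condition for Eq.~\eqref{eq:gap}. A vector with zero sum satisfies $\|v\|_2^2\le\|v\|_1^2/2$. With Pinsker's inequality, every classical $V$ satisfies
\begin{equation}
 \chi^2(V)=\E\sum_x\frac{(P_{X|Y}(x)-P(x))^2}{P(x)}\le\frac{\E\|P_{X|Y}-P\|_1^2}{2P_{\min}}\le\frac{I(V)}{P_{\min}}.
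\end{equation}
Hence $\chi_R^2\le R/P_{\min}$.

Now take $k$ and $U$ from Lemma~\ref{lem:block}, and choose $r_0<r<r_1$ strictly between the two sides of Eq.~\eqref{eq:block}. Put $N=\lfloor n/k\rfloor$. For $\bm u=(u_1,\ldots,u_N)$, define
\begin{equation}
 p_{\bm u}\coloneqq p_{u_1}\otimes\cdots\otimes p_{u_N}\otimes P^{n-kN},\qquad\rho_{\bm u}\coloneqq\rho_{u_1}\otimes\cdots\otimes\rho_{u_N}\otimes\sigma^{\otimes(n-kN)}.
\end{equation}
Draw $M=\lceil e^{Nr}\rceil$ strings $\bm u_1,\ldots,\bm u_M$ whose entries are independent copies of $U$. Throughout, $n$ is sufficiently large.

\noindent{\bf Step 1:}
We construct a distribution $\mu_n$ on $\TP$ that the classical channels cannot distinguish from $u_P$. Apply Lemma~\ref{lem:sampling} with $a=r/(2k)$, taking $m$ to be the restriction of $p_{\bm u}$ to $\TP$. Then $\E m=P^n(\TP)u_P$.

Fix a classical $V$ with $I(V)<R$ and take $\gamma=e^{Nr_0}$. Since $m\le p_{\bm u}$, the first term of Eq.~\eqref{eq:sampling} can only increase if $m$ is replaced by $p_{\bm u}$. It then becomes twice the probability that a sum of $N$ i.i.d.\ bounded log-likelihood ratios exceeds $Nr_0$. Their mean is below $r_0$ by Eq.~\eqref{eq:block}. Thus, on the event of Lemma~\ref{lem:sampling}, $\|V^{\otimes n}(\hat m-P^n(\TP)u_P)\|_1$ is exponentially small for each such $V$.

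The channel with a single output shows that the mass of $\hat m$ is exponentially close to $P^n(\TP)$. Let $\mu_n$ be the normalization of $\hat m$. By Eq.~\eqref{eq:type}, $\|V^{\otimes n}(\mu_n-u_P)\|_1$ is exponentially small for each such $V$, and
\begin{equation}
 \mu_n\le\frac{2(n+1)^q}M\sum_{j=1}^Mp_{\bm u_j}. \label{eq:dominated}
\end{equation}

\noindent{\bf Step 2:}
We construct a quantum test that distinguishes $\mu_n$ from $u_P$. Let $\Pi_{\bm u}$ be the projection onto the strictly positive part of $\rho_{\bm u}-e^{Nr_1}\sigma^{\otimes n}$. It commutes with $\sigma^{\otimes n}$ and satisfies $\tr[\sigma^{\otimes n}\Pi_{\bm u}]\le e^{-Nr_1}$. It is also invariant under the pinching of each block, so
\begin{equation}
 \E\,\tr[W^{\otimes n}(p_{\bm u})(I-\Pi_{\bm u})]=\E\,\tr[\rho_{\bm u}(I-\Pi_{\bm u})].
\end{equation}
The right-hand side is the probability that a sum of $N$ i.i.d.\ bounded variables with mean $\E D(\rho_U\|\sigma^{\otimes k})>r_1$ is at most $Nr_1$. It is therefore exponentially small. By Markov's inequality, the corresponding average over $\bm u_1,\ldots,\bm u_M$ is at most four times as large with probability at least $3/4$. Fix strings for which both this event and that of Step~1 occur.

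Let $\Pi$ project onto the span of the ranges of the $\Pi_{\bm u_j}$. By Eq.~\eqref{eq:dominated}, $\tr[W^{\otimes n}(\mu_n)(I-\Pi)]\to0$. Within each eigenspace of $\sigma^{\otimes n}$, the rank of $\Pi$ is at most the sum of the ranks of the $\Pi_{\bm u_j}$. Hence
\begin{equation}
 \tr[W^{\otimes n}(u_P)\Pi]\le(n+1)^q\,\tr[\sigma^{\otimes n}\Pi]\le(n+1)^qMe^{-Nr_1}\to0. \label{eq:null}
\end{equation}

\noindent{\bf Step 3:}
We pass from $\mu_n$ to a codebook. Draw the $\lceil e^{nR}\rceil$ entries of $\Mn$ independently from $\mu_n$. Apply Lemma~\ref{lem:sampling} with $m=\delta_{\bm x}$, $\bm x\sim\mu_n$, and $\gamma=e^{n(R+I(V))/2}$. For every $\bm x\in\TP$, the log-likelihood ratio $\log(V^{\otimes n}(\bm y|\bm x)/\nu^n(\bm y))$ is a sum of independent bounded variables with total mean $nI(V)$. Thus, on the event of the lemma, $\|V^{\otimes n}(p_{\Mn}-\mu_n)\|_1$ is exponentially small for each $V$ with $I(V)<R$.

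By Markov's inequality, with probability at least $3/4$ we also have
\begin{equation}
 \tr[W^{\otimes n}(p_{\Mn})(I-\Pi)]\le4\,\tr[W^{\otimes n}(\mu_n)(I-\Pi)].
\end{equation}
Fix a codebook with both properties. Step~1 gives the exponential decay of $\Delta(\Mn,V)$. The last inequality and Eq.~\eqref{eq:null} give $\Delta(\Mn,W)\to2$.
\end{proof}

\section{The rate loss and private channel coding}\label{sec:rate}
The two preceding sections combine into the following statement.

\begin{theorem}\label{theo:rate}
Fix the input type $P$.
\begin{enumerate}
 \item Every c-q channel $W$ satisfies
 \begin{equation}
  \max\{I(W),P_{\min}\chi^2(W)\}\le R^*(W)\le\min\{J(W),H(P)\}\le2(\log q)\chi^2(W). \label{eq:main}
 \end{equation}
 If $P$ is uniform on two letters, then $I_2(W)/2\le R^*(W)\le I_2(W)$.
 \item Let $\Gamma(R)$ be the infimum of $I(W)$ over all c-q channels that some classically $R$-universal sequence fails to resolve. Then
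 \begin{equation}
  \Gamma(R)=\Theta\bigl(R^2\log(1/R)\bigr)\qquad(R\to0),
 \end{equation}
 with constants depending only on $P$. This order is attained by qubit channels with pure outputs and codebooks of size $\lceil e^{nR}\rceil$.
 \item For every $\alpha\in(1,2)$, the ratio $R^*(W)/I_\alpha(W)$ is unbounded over c-q channels $W$.
\end{enumerate}
\end{theorem}

For the second statement we need a dimension-independent relation between $I$ and $\chi^2$. Its first step is the metric comparison of Gao and Rouz\'e~\cite{Gao2022}.

\begin{lemma}\label{lem:information}
If $0<\beta\le\chi^2(W)$, then
\begin{equation}
 I(W)\ge\frac{P_{\min}}{8(q-1)}\,\beta^2\log\frac{2(q-1)}\beta .
\end{equation}
\end{lemma}
\begin{proof}
For a positive definite operator $\rho$, put $\mathsf g_\rho(\Lambda)\coloneqq\int_0^\infty\tr[\Lambda(\rho+r)^{-1}\Lambda(\rho+r)^{-1}]\,dr$. This is decreasing in $\rho$ and homogeneous of degree $-1$. For $t\in[0,1)$ we have $0<\sigma+t\Lambda_x\le\sigma/P_{\min}$. Taylor's formula therefore gives
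\begin{equation}
 D(W(x)\|\sigma)=\int_0^1(1-t)\,\mathsf g_{\sigma+t\Lambda_x}(\Lambda_x)\,dt\ge\frac{P_{\min}}2\,\mathsf g_\sigma(\Lambda_x).
\end{equation}
Evaluating the right-hand side in the eigenbasis of $\sigma$ yields
\begin{equation}
 I(W)\ge\frac{P_{\min}}2\sum_{a,b}w_{ab}\frac{\omega_{ab}}{\sinh\omega_{ab}}, \label{eq:bkm}
\end{equation}
where the ratio is one at $\omega_{ab}=0$.

The inequality $P(x)W(x)\le\sigma$ implies $P(x)\tr[W(x)^2\sigma^{-1}]\le1$. Hence
\begin{equation}
 \sum_{a,b}w_{ab}\cosh\omega_{ab}=\sum_xP(x)\tr[W(x)^2\sigma^{-1}]-1\le q-1.
\end{equation}
Put $c=2(q-1)/\beta\ge2$. The pairs with $\cosh\omega_{ab}>c$ have total weight at most $\beta/2$, so the other pairs have total weight at least $\beta/2$. The function $t/\sinh t$ decreases in $|t|$. On these other pairs it is therefore at least $\operatorname{arcosh}(c)/\sqrt{c^2-1}\ge(\log c)/c$. Inserting this into Eq.~\eqref{eq:bkm} proves the lemma.
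\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:rate}]
\noindent{\bf Step 1:}
We prove the upper bounds in Eq.~\eqref{eq:main}. We already know that $R^*(W)\le H(P)$. If some $\eta_j$ equals one, then $J(W)=H(P)$ for $q=2$ and $J(W)=\infty$ for $q\ge3$, so $R^*(W)\le J(W)$. Otherwise let $R>J(W)$. Raising the vanishing $\eta_j$ slightly gives a regular $K\ge K_W$ with $J(K)<R$. By Theorem~\ref{theo:transfer}, every classically $R$-universal sequence resolves $W$. Thus $R^*(W)\le J(W)$ again.

If $\chi^2(W)\ge1/2$, the last inequality in Eq.~\eqref{eq:main} follows from $H(P)\le\log q$. If $\chi^2(W)<1/2$, it follows from $I_2\le\log(1+\chi^2)$ and from $\artanh\eta\le\eta\log3$ on $[0,1/2]$.

\noindent{\bf Step 2:}
We prove the lower bounds in Eq.~\eqref{eq:main}. Theorem~\ref{theo:separation} gives $R^*(W)\ge P_{\min}\chi^2(W)$.

Next let $0<R<I(W)$. Sampling from $u_P$, as in Step~3 of the proof of Theorem~\ref{theo:separation}, gives a classically $R$-universal sequence with $|\Mn|=\lceil e^{nR}\rceil$. Let $S$ be the von Neumann entropy. Then
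\begin{align}
 S(W^{\otimes n}(p_{\Mn}))&\le\log|\Mn|+n\sum_xP(x)S(W(x)),\\
 nS(\sigma)-S(W^{\otimes n}(u_P))&=D(W^{\otimes n}(u_P)\|\sigma^{\otimes n})\le q\log(n+1).
\end{align}
The two output entropies thus differ by at least $n(I(W)-R)-o(n)$. By Fannes' inequality, the sequence does not resolve $W$. Hence $R^*(W)\ge I(W)$.

For a uniform binary input, $P_{\min}\chi^2(W)\ge I_2(W)/2$ and $J(W)=I_2(W)$. This completes the first statement.

\noindent{\bf Step 3:}
We bound $\Gamma(R)$ from below. If some classically $R$-universal sequence fails to resolve $W$, then $R\le R^*(W)\le2(\log q)\chi^2(W)$. Lemma~\ref{lem:information} with $\beta=R/(2\log q)$ gives $I(W)=\Omega(R^2\log(1/R))$.

\noindent{\bf Step 4:}
We exhibit channels that attain this order. Send one letter $x_0$ to a qubit state $\ket\psi$ and all other letters to $\ket{\psi'}$, with $\braket{\psi|\psi'}=c\in(0,1)$. Put $a=P(x_0)$ and
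\begin{equation}
 \delta\coloneqq\sqrt{\det\sigma}=\sqrt{a(1-a)(1-c^2)}\le\tfrac12 .
\end{equation}
The Gram matrix $G$ of $\sqrt a\ket\psi$ and $\sqrt{1-a}\ket{\psi'}$ has the square root $(G+\delta I)/\sqrt{1+2\delta}$. Its off-diagonal entry shows that $\bra\psi\sigma^{-1/2}\ket{\psi'}=c/\sqrt{1+2\delta}$. The kernel has only one nonzero $\eta_j$, and $K_W(x_0,x)=1-\eta_j$ for $x\ne x_0$. Therefore
\begin{equation}
 \chi^2(W)=1-\frac{c^2}{1+2\delta}\ge\delta .
\end{equation}
The smaller eigenvalue of $\sigma$ is at most $2\delta^2$, so $I(W)=S(\sigma)=O(\delta^2\log(1/\delta))$. For small $R$, choose $c$ so that $\delta=2R/P_{\min}$. Theorem~\ref{theo:separation} applies and gives $\Gamma(R)=O(R^2\log(1/R))$.

For the same channels and $\alpha\in(1,2)$, concavity of the logarithm gives
\begin{equation}
 I_\alpha(W)\le\frac\alpha{\alpha-1}\log\tr\,\sigma^{1/\alpha}\le\frac\alpha{\alpha-1}(2\delta^2)^{1/\alpha}=o(\delta).
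\end{equation}
Since $R^*(W)\ge P_{\min}\delta$, the third statement follows by letting $\delta\to0$.
\end{proof}

\begin{remark}
The separation is not confined to small rates. For a uniform binary input, let $b=P_{X|Y}(0)-P_{X|Y}(1)$. A classical channel has $\chi^2(V)=\E b^2$ and $I(V)\ge\E[b^2/2+b^4/12]\ge\chi^2(V)/2+\chi^2(V)^2/12$. The channel with outputs $\sqrt{0.9}\ket0\pm\sqrt{0.1}\ket1$ has $\chi^2(W)=0.6$, so Eq.~\eqref{eq:gap} holds for every $R<0.33$. In nats, this gives
\begin{equation}
 I(W)<0.326,\qquad0.33\le R^*(W)\le\log1.6<0.471.
\end{equation}
\end{remark}

The secrecy condition of Ref.~\cite{MHH} requires the eavesdropper's state for each message to be close to $W^{\otimes n}(u_P)$. Theorem~\ref{theo:transfer} applies to it message by message.

\begin{corollary}\label{cor:private}
Let $K$, $V$, and $C$ be as in Theorem~\ref{theo:transfer}, and let the eavesdropper's channel $W$ satisfy $K_W\le K$.
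\begin{enumerate}
 \item Every stochastic encoder $j\mapsto\mu_j$ satisfies
 \begin{equation}
  \max_j\|W^{\otimes n}(\mu_j-u_P)\|_1\le C\max_j\|V^{\otimes n}(\mu_j-u_P)\|_1^{1/2}.
 \end{equation}
 \item Let $X^n\sim P^n$, and let $U$ be any finite random variable jointly distributed with $X^n$, such as a hash value together with its seed. Let $E^n$ and $Y^n$ be the outputs of $W^{\otimes n}$ and $V^{\otimes n}$ on $X^n$. Then $I(U:E^n)\le I(U:Y^n)$ and
 \begin{equation}
  \|\rho_{UE^n}-\rho_U\otimes\rho_{E^n}\|_1\le C\,\|P_{UY^n}-P_U\otimes P_{Y^n}\|_1^{1/2}.
 \end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement is Eq.~\eqref{eq:transfer_trace} with $\pi=u_P$. For the second, apply Theorem~\ref{theo:transfer} with $\pi=P^n$ to the law of $X^n$ given $U=u$. Then average over $u$ and use concavity of the square root.
\end{proof}

In the other direction, suppose that $I(W)<R<P_{\min}\chi^2(W)$. Encode one message with the codebook of Theorem~\ref{theo:separation}, and another with a rate-$R$ expander codebook from Theorem~2 of Ref.~\cite{MHH}. Both messages meet the secrecy condition against every classical channel below $R$. An eavesdropper with the channel $W$ nevertheless tells them apart with probability tending to one.

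\section{Discussion}
Universality for c-q channels is strictly stronger than universality for classical channels at the same rate, at least when the rate is small. The quantum conclusion of Ref.~\cite{MHH} therefore cannot be deduced from the classical guarantee alone. That guarantee still has a quantum consequence for every codebook and every finite output dimension, and its range is set by an information measure of order two.

We have determined $R^*(W)$ only up to constant factors. Even for a uniform binary input, a factor of two separates our bounds for weak pure-state channels. We also do not know whether the separation persists at rates close to $H(P)$ for every $P$, or whether the square root in Eq.~\eqref{eq:transfer_trace} can be removed. Finally, it would be useful to know whether resolving a small class of c-q channels, such as the classical and the pure-state channels together, implies full universality with no loss of rate.

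\end{document}
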